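# The Cubic Cost of Black-Box Boosting with Deterministic Filters.

Claude

*Autonomous unpublished manuscript*

Kearns [K88, Theorem 4] showed that a learner with one-sided error can be made arbitrarily accurate by *filtering*: it is run repeatedly, each time on the examples that pass some test. He then proposed three filtering algorithms for general weak learners. In all of these, once the filter for a run has been chosen, an example either passes it or does not. The algorithms that later solved the boosting problem [S90, F95, FS97] reweight the examples instead. Here we determine how far the original method can be taken.

Our setting is black-box. We count calls to a weak learner that is shown each filter and may return any hypothesis with advantage γ on the filtered distributions. Let ε be the desired error and L = ln(1/ε), with γ ≤ 1/12 and ε ≤ 1/4. With reweighting, the optimal number of calls is Θ(L/γ²). We prove that with deterministic filters it is

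$$\Theta(L^2/\gamma^3),$$

however the filters are chosen and however the hypotheses are combined. The same bound holds for randomized filters that ignore the label. If a filter may read the label and toss b fair coins per example, the optimal number of calls is

$$\Theta\left(\frac{L}{\gamma^2}\left(1+\frac{L}{\ln(1+4^b\gamma)}\right)\right).$$

Filters that ignore the label are those used by the decision tree and branching program boosters of [KM99, MM02, KS05, LS05]. The basic martingale booster of Long and Servedio [LS05] makes O(L²/γ⁴) calls. Stopping its random walk at two barriers reduces this to O(L²/γ³), and we claim little novelty for that step. The main contribution is the lower bound. For boosters with deterministic or label-ignoring filters in general, the best earlier bound that we know is the Ω(L/γ²) that applies to all boosters [F95, SF12].

That bound is proved with a weak learner that returns noisy copies of the target, an idea also used against parallel boosting [LS11, LWY24]. Our weak learner does this only on a thin slice of the domain. To show that the slices stay thin on average, we adapt the argument by which Paterson, Peres, Thorup, Winkler and Zwick [PPTWZ09] bounded the overhang of a stack of blocks.

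We now give the definitions. Let X be a finite set and c: X → {−1,+1} a target. As in [K88], the oracles POS and NEG sample arbitrary distributions D⁺ and D⁻ on the positive and negative points.

A *filter* is a pair of functions w⁺, w⁻: X → [0,1]. An example x with label y passes with probability $w^y(x)$. A hypothesis h: X → {−1,+1} is *good* for the filter if

$$\sum_x D^y(x)\,w^y(x)\,\bigl(y\,h(x)-2\gamma\bigr)\ \ge\ 0\qquad\text{for both labels } y. \tag{1}$$

This says that h has error at most 1/2 − γ on each filtered distribution, and hence on any mixture of the two. Nothing is required on a side where no example passes. A *weak learner* is any strategy that knows the target and the distributions, is shown the filters in turn, and answers each with a good hypothesis.

A *booster* is a randomized procedure of unlimited computing power. It draws at most Q examples from each oracle and makes at most T calls to the weak learner, where Q and T do not depend on X. It chooses its filters adaptively and receives the full table of every answer. Its output may be any hypothesis, even a randomized one. It *achieves error ε* if, for all X, c, D⁺, D⁻ and every weak learner, with probability at least 1/2 its output has error at most ε on both D⁺ and D⁻.

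We consider the following kinds of filter.

- A *b-coin* filter takes only values that are multiples of 2⁻ᵇ. A 0-coin filter is called *deterministic*.
- A *label-blind* filter has w⁺ = w⁻.
- A filter has *width at most k* if the numbers ln(w⁺(x)/w⁻(x)), over all x at which both values are positive, can be covered by k intervals of length γ.

Deterministic filters and label-blind filters both have width at most 1.

Showing the filter to the weak learner is what gives meaning to the count of coins, since a secret random table amounts to coins tossed in advance. If a filter is both deterministic and label-blind, then in our hard instances it can in any case be read off the supports of the filtered distributions.

The three algorithms proposed in [K88] use deterministic filters that depend only on which earlier hypotheses fail. As written, they can be stalled by a weak learner that only ever returns one hypothesis h or its negation, because −h is perfect on the failures of h. Our lower bound applies to every repair of these algorithms that keeps the filters deterministic.

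The reason for the exponent 3 is as follows. The answers received so far give each point some log-odds of being positive. If a deterministic filter passes points whose log-odds differ by much more than γ, the weak learner can answer using only what the booster already knows. New information must therefore be released only on a band of log-odds of width about γ. Such a band should hold about a γ fraction of the points, and each of them reveals about γ² bits. The difficulty is that the booster might herd the points into a few bands. Our first lemma limits what it can gain in this way.

A *schedule* is a sequence A = (A₁,…,A_T) of finite sets of integers. Given an integer S₀ and signs ξ₁,…,ξ_T, it defines a walk:

$$S_t=\begin{cases}S_{t-1}+\xi_t & \text{if } S_{t-1}\in A_t,\\ S_{t-1} & \text{otherwise.}\end{cases}$$

Let ν be the number of times the walk moves. Fix an integer n ≥ 0 and put N = 2n+1. Let P₀ be the law of the path (S₀,…,S_T) when S₀ is uniform on {−n,…,n} and the signs are fair, all independently. Write E₀ for expectation under P₀.

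**Lemma 1.** For every schedule, $E_0[\nu]\le \frac{2}{N}\sum_t |A_t|$.

**Proof:** For j ∈ A_t let $\mu_{t,j}=P_0[S_{t-1}=j]$, so that $E_0[\nu]=\sum\mu_{t,j}$. Let S′ be an independent copy of the walk, and put $d(t,t')=E_0|S_t-S'_{t'}|$.

If both walks are at the same site of A_t at time t−1, their expected distance rises from 0 to 1. In every other case it does not fall, by convexity. Hence

$$d(T,T)\ \ge\ d(0,0)+\sum\mu_{t,j}^2 .$$

A fair step from j raises the expected distance to an integer i by 1 if i = j, and otherwise leaves it unchanged. Since S′₀ takes each value with probability at most 1/N,

$$d(T,0)\ \le\ d(0,0)+\frac1N\sum\mu_{t,j}.$$

Let F and G be the distribution functions of S_T and S₀. Then $d(T,0)=\sum_j\bigl(F(j)(1-G(j))+G(j)(1-F(j))\bigr)$, and d(T,T) and d(0,0) have similar expressions. These give the classical identity

$$2d(T,0)-d(T,T)-d(0,0)=2\sum_j\bigl(F(j)-G(j)\bigr)^2\ \ge\ 0 .$$

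The three displays together yield $\sum\mu_{t,j}^2\le\frac2N\sum\mu_{t,j}$. By Cauchy–Schwarz, $(\sum\mu_{t,j})^2\le(\sum_t|A_t|)\sum\mu_{t,j}^2$, and the lemma follows. ♠

The first inequality in this proof and the use of Cauchy–Schwarz come from [PPTWZ09]; see also [FPR18]. We start the walk from a flat distribution and compare it with that start, which is what will give the exact dependence on ε.

We next let the walk carry information about a label y. Fix θ > 0 and put

$$C=\frac1N\sum_{j=-n}^{n}e^{\theta j}\ \le\ \cosh(\theta n).$$

Let P_y be the law of the path when, independently,

$$\Pr[S_0=j]=\frac{e^{\theta yj}}{NC}\quad(|j|\le n),\qquad \Pr[\xi_t=z]=\frac{e^{\theta yz}}{2\cosh\theta}\quad(z=\pm1). \tag{2}$$

For every path we then have

$$P_y=P_0\cdot\frac{e^{\theta yS_T}}{C\,(\cosh\theta)^{\nu}}. \tag{3}$$

So if y is a fair sign, the probability that y = +1 given the path is π(S_T), where $\pi(j)=1/(1+e^{-2\theta j})$. The least error with which y can be guessed from the path is

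$$e(A)=\tfrac12\sum_{\text{paths}}\min(P_+,P_-)=E\bigl[\min(\pi(S_T),1-\pi(S_T))\bigr].$$

**Lemma 2.** If e(A) ≤ ε < 1/2, then

$$\ln\frac1{4\epsilon(1-\epsilon)}\ \le\ 2\ln\cosh(\theta n)+\theta^2E_0[\nu].$$

**Proof:** Let $Z=\sum\sqrt{P_+P_-}$, summed over paths. By Cauchy–Schwarz,

$$Z^2\le\sum\min(P_+,P_-)\cdot\sum\max(P_+,P_-)=4e(A)(1-e(A))\le4\epsilon(1-\epsilon).$$

By (3), Jensen's inequality and $\cosh\theta\le e^{\theta^2/2}$,

$$Z=\frac{E_0[(\cosh\theta)^{-\nu}]}{C}\ \ge\ \frac{\exp(-\theta^2E_0[\nu]/2)}{\cosh(\theta n)}.$$

Comparing the two bounds proves the lemma. ♠

From now on 0 < γ ≤ 1/12, and θ is defined by tanh(θ/2) = 6γ. Thus 12γ ≤ θ ≤ 16γ. All of our lower bounds follow from the next theorem.

**Theorem 1.** Suppose that a booster achieves error ε < 1/2 with T calls, all on filters of width at most k. Then for every integer n ≥ 0,

$$\ln\frac1{4\epsilon(1-\epsilon)}\ \le\ 2\ln\cosh(\theta n)+\theta^2\,T\,\min\Bigl\{1,\frac{4k}{2n+1}\Bigr\}.$$

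**Proof:** Call a schedule *admissible* if each A_t consists of at most 2k integers from [−n−T, n+T]. For such a schedule, Lemma 1 and the bound ν ≤ T give E₀[ν] ≤ T min{1, 4k/N}. By Lemma 2 it suffices to show that some admissible schedule has e(A) ≤ ε. Suppose instead that the minimum e* of e(A), over the finitely many admissible schedules, exceeds ε. We construct a random instance on which the booster fails.

Let J be a large integer, and let X have M points, where M is much larger than J. Independently for each x, let c(x) be a fair sign, and draw S₀(x), ξ₁(x),…,ξ_T(x) according to (2) with y = c(x). Let D⁺ and D⁻ be uniform on the positive and negative points. We may disregard the event that c is constant, whose probability tends to 0. The weak learner will build a schedule as it goes, and S_t(x) denotes the resulting walk of the point x.

At call t the weak learner first *marks* the J unmarked points with the largest w⁺, and then the J unmarked points with the largest w⁻. It forms a *proposal* h that equals c on all points marked so far. Let U be the set of unmarked points. Write $\pi_x=\pi(S_{t-1}(x))$, and put

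$$W^+=\sum_{x\in U}\pi_xw^+(x),\qquad W^-=\sum_{x\in U}(1-\pi_x)w^-(x).$$

If W⁺ = 0, set h = −1 on U. Otherwise, if W⁻ = 0, set h = +1 on U. In both cases h is good, and we take A_t empty.

In the remaining case, define two probability distributions on U by

$$a^+(x)=\pi_xw^+(x)/W^+,\qquad a^-(x)=(1-\pi_x)w^-(x)/W^-.$$

Let V be the set of x ∈ U at which both are positive and |ln(a⁺(x)/a⁻(x))| < θ. Put $A_t=\{S_{t-1}(x):x\in V\}$. For x ∈ V,

$$\ln\frac{a^+(x)}{a^-(x)}=2\theta S_{t-1}(x)+\ln\frac{w^+(x)}{w^-(x)}+\ln\frac{W^-}{W^+}.$$

If the middle term lies in a given interval of length γ, then $2\theta S_{t-1}(x)$ is confined to an interval of length 2θ + γ < 4θ. This allows at most two values of $S_{t-1}(x)$. Hence |A_t| ≤ 2k, and the schedule is admissible.

Let f(x) = ξ_t(x) on V, and let f(x) be the sign of a⁺(x) − a⁻(x) on the rest of U, with ties broken arbitrarily. Define

$$u^y=y\tanh\theta\sum_{x\in V}a^y(x)+\sum_{x\in U\setminus V}a^y(x)f(x).$$

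This is the mean of f under $a^y$ when ξ_t is drawn according to (2) with label y. Outside V we have |a⁺ − a⁻| ≥ tanh(θ/2)(a⁺ + a⁻). Therefore

$$u^+-u^-=\tanh\theta\sum_V(a^++a^-)+\sum_{U\setminus V}|a^+-a^-|\ \ge\ 2\tanh(\theta/2)=12\gamma .$$

Independently for each x ∈ U, let h(x) be a random sign with mean

$$\frac{f(x)}2-\frac{u^++u^-}4 .$$

In the same sense as for f, the mean of yh under $a^y$ is then

$$(u^+-u^-)/4\ \ge\ 3\gamma\qquad\text{for both labels } y. \tag{4}$$

The weak learner returns h if it is good, and returns c otherwise, so its answers are always legal. We analyze the run in which every proposal is returned. This agrees with the true run unless some proposal is not good.

We may suppose that the booster's examples are drawn at the outset, by inspecting uniformly random points until Q of each label have appeared. Let I be the set of inspected points. There is a number Q′, depending only on Q, such that |I| ≤ Q′ with probability at least 9/10 for all large M.

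Let the *history* at any moment consist of:

- the booster's random choices;
- the inspected points and the marked points, with their labels;
- the paths of all points so far;
- the proposals so far.

This includes everything the booster has seen. Each decision to disclose a label or a sign depends only on the earlier history and on independent randomness. The same is true of each proposal, once the signs used in that step have been disclosed. So the likelihood of a history factors over the points. It follows from (3) that, given the history, the points that are neither inspected nor marked have independent labels, each positive with probability π of its current position. Given the labels, the signs for later steps are still independent with law (2).

We first show that the proposals are very likely to be good. Assume |I| ≤ Q′. Condition on the history just after the marking at call t, and suppose that W⁺, W⁻ > 0. For y = +1, condition (1) asks that the sum of the terms

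$$Y_x=\mathbf 1[c(x)=+1]\;w^+(x)\,(h(x)-2\gamma)$$

be nonnegative. Among the J points just marked for w⁺, let w* be the least value of w⁺ and let J′ be the number of positive points. Then w⁺ ≤ w* on U, and w* > 0.

The marked points contribute at least w*J′/2 to the sum. The points of U ∩ I contribute at least −2Q′w*. The terms for x ∈ U∖I are independent, and their total variance is at most 4w*W⁺. By (4), their total mean is at least γW⁺ − 2Q′w*, where the correction accounts for the omitted points of I. Put J″ = J′/2 − 4Q′. If J″ > 0, Chebyshev's inequality bounds the probability of a negative sum by

$$\frac{4w^*W^+}{(\gamma W^++w^*J'')^2}\ \le\ \frac1{\gamma J''}.$$

At least J − Q′ of the J points had undisclosed labels when they were chosen. Each of these was positive independently with probability at least π(−n−T). So J″ tends to infinity in probability as J does, uniformly in M. The case y = −1 is symmetric. We may therefore fix J so that, with probability at least 8/10, we have |I| ≤ Q′ and all T proposals are good.

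It remains to bound the error of the output as M → ∞. Given the final history, the output is fixed. Its errors at the points that are neither inspected nor marked are independent variables in [0,1]. The error at such a point x has mean at least φ(S_T(x)), where φ = min(π, 1−π). When |I| ≤ Q′, at most Q′ + 2JT points are excluded. In that case, except with probability o(1), the average error over X is at least

$$\frac1M\sum_x\varphi(S_T(x))-o(1).$$

For any fixed schedule A, the walks of different points are independent and identically distributed, so this average tends to e(A) in probability. The number of admissible schedules does not depend on M. The convergence therefore holds for all of them at once, and in particular for the one actually built.

Thus for large M, with probability at least 7/10, the true run has average error at least e* − o(1) > ε. This average is a convex combination of the errors on D⁺ and D⁻, so one of them exceeds ε. Fixing the target and the weak learner's random choices gives an instance on which the booster fails with probability greater than 1/2, a contradiction. ♠

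Theorem 1 suggests how a booster should spend its coins. What matters is the number of well separated *ratios* w⁺/w⁻ that it can form. With b coins there are only 2ᵇ positive acceptance probabilities, but there are on the order of 4ᵇ ratios between them. The next algorithm makes use of this. It combines the random walk of [LS05] with the exponential potential of [FS97]. Write

$$\omega=\ln(1+4^b\gamma).$$

**Theorem 2.** For γ ≤ 1/12, ε ≤ 1/4 and every integer b ≥ 0, there is a booster that achieves error ε with O(Lγ⁻²(1 + L/ω)) calls on b-coin filters. For b = 0 its filters are also label-blind.

**Proof:** We first choose the ratios. Let m = ⌊ω/ln 4⌋, so that m ≤ b, and let $K=2^{2b-m}$. For i = 0,…,m put $P_i=2^{b-i}$ and $R_i=2^{b-m+i}$, so that $P_iR_i=K$. A *pair of type i* is a pair (p,q) of coprime integers with

$$P_i/8<p\le P_i,\qquad R_i/8<q\le R_i .$$

The sum of 1/ℓ² over the primes ℓ is less than 1/2. So at least K/2 of the integer pairs in [1,P_i] × [1,R_i] are coprime. The two lower limits exclude at most K/4 pairs, leaving at least K/4 pairs of type i.

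Call ½ ln(q/p) the *center* of the pair (p,q). For distinct pairs (p,q) and (p′,q′) of the same type, qp′ and q′p are distinct positive integers no larger than K. Their centers are therefore at least 1/(2K) apart. Let Γ_i be the set of reals within γ/2 of a center of type i. Its measure is at least

$$\frac K4\min\Bigl\{\gamma,\frac1{2K}\Bigr\}\ \ge\ \frac{\min\{\gamma K,1\}}8 .$$

Every point of Γ_i is at distance less than 2 ln 2 from (i − m/2) ln 2. So no real lies in more than four of these sets. Their union Γ lies in [−m−2, m+2] and has measure

$$|\Gamma|\ \ge\ (m+1)\min\{\gamma K,1\}/32 .$$

If m = 0, then γK = 4ᵇγ < 3, and so min{γK,1} ≥ ω/3. If m ≥ 1, then γK ≥ (4ᵐ−1)/2ᵐ ≥ 1 and m+1 ≥ ω/ln 4. In both cases |Γ| ≥ ω/96.

The booster keeps a real score s(x), initially 0. Let B = ln(2/ε), and call x *live* if |s(x)| ≤ B. For each call the booster picks a fresh shift σ uniformly from [−B−m−2, B+m+2]. A point is *active* if it is live and s(x) − σ ∈ Γ. Each live point is thus active with probability

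$$\rho=\frac{|\Gamma|}{2(B+m+2)}=\Omega\Bigl(\frac{\omega}{L+\omega}\Bigr).$$

For an active point x, choose a pair (p,q), of any type, whose center is within γ/2 of s(x) − σ. Set

$$w^+(x)=p/2^b,\qquad w^-(x)=q/2^b,\qquad r(x)=\sqrt{pq/K}\in(1/8,1].$$

On inactive points set w⁺ = w⁻ = 0. On receiving h, the booster adds γr(x)h(x) to the score of each active point. After T calls it predicts +1 exactly where s(x) > 0. These are b-coin filters. For b = 0 the only pair is (1,1), so they are label-blind.

We analyze the positive side. Let $\Phi=\sum_xD^+(x)e^{-s(x)}$, and let Φ_live and Φ_act be the parts of this sum over live and active points. For active x put $v(x)=D^+(x)r(x)e^{-s(x)}$. Since $p=\sqrt{pq}\,e^{-\frac12\ln(q/p)}$, the weight D⁺(x)w⁺(x) is a constant multiple of $v(x)e^{\zeta(x)}$, for some |ζ(x)| ≤ γ/2. So (1) gives $\sum v\,e^{\zeta}(h-2\gamma)\ge0$, and hence

$$\sum vh\ \ge\ \bigl(2\gamma-(e^{\gamma/2}-1)(1+2\gamma)\bigr)\sum v\ \ge\ \gamma\sum v .$$

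For |z| ≤ 1/12 we have $e^{-z}\le1-z+\frac35z^2$. The change in Φ at this call is therefore at most

$$-\gamma\sum vh+\tfrac35\gamma^2\sum v\ \le\ -\tfrac25\gamma^2\sum v\ \le\ -\frac{\gamma^2}{20}\,\Phi_{\rm act}.$$

In particular Φ ≤ 1 throughout. A point that ceases to be live never moves again, so Φ_live also falls by at least γ²Φ_act/20. Given the past, the mean of Φ_act is ρΦ_live. After T calls the mean of Φ_live is thus at most exp(−ργ²T/20). This is at most ε²/4 for a suitable T = O(L/(ργ²)), which is the number of calls claimed.

By Markov's inequality, Φ_live ≤ ε/2 with probability at least 1 − ε/2. In that event the live points with s ≤ 0 have D⁺-mass at most ε/2. The points with s < −B have mass at most $e^{-B}\Phi\le\epsilon/2$. So the error on D⁺ is at most ε. The same argument, with $e^{s(x)}$ and q in place of $e^{-s(x)}$ and p, applies to D⁻. Both bounds hold with probability at least 1 − ε. ♠

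The two theorems meet for every number of coins.

**Theorem 3.** Let γ ≤ 1/12 and ε ≤ 1/4. In the black-box model above, the least number of calls with which a booster achieves error ε is

1. Θ(L²/γ³) for deterministic filters;
2. Θ(L²/γ³) for label-blind filters with arbitrary acceptance probabilities;
3. Θ(Lγ⁻²(1 + L/ln(1+4ᵇγ))) for b-coin filters.

The implied constants are absolute.

**Proof:** The upper bounds follow from Theorem 2. For the lower bounds, let Λ = ln(1/(4ε(1−ε))). We have Λ ≥ L/5, because $4\epsilon^{4/5}(1-\epsilon)$ is increasing on (0,1/4] and is less than 1 at 1/4.

Apply Theorem 1 with n = ⌊Λ/(4θ)⌋. Then 2 ln cosh(θn) ≤ 2θn ≤ Λ/2 and 2n+1 ≥ Λ/(4θ). For filters of width at most k we obtain

$$T\ \ge\ \max\Bigl\{\frac{\Lambda}{2\theta^2},\ \frac{\Lambda^2}{32\,k\,\theta^3}\Bigr\}. \tag{5}$$

Taking k = 1 proves parts 1 and 2.

For part 3 we bound the width of a b-coin filter. Its log-ratios have the form ln(p/q) for integers 1 ≤ p,q ≤ 2ᵇ. Those in [−ω,ω] are covered by at most 2ω/γ + 1 intervals of length γ. This is at most 4ω/γ, since ω ≥ γ/2. Any other log-ratio has $\min(p,q)<2^be^{-\omega}$. The number of such pairs is at most

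$$2\cdot4^be^{-\omega}=\frac{2\cdot4^b}{1+4^b\gamma}\ \le\ \frac{2\omega}{\gamma},$$

by the inequality z/(1+z) ≤ ln(1+z). So we may take k ≤ 6ω/γ in (5). ♠

For fixed ε, part 3 says that the number of calls is of order γ⁻³4⁻ᵇ until it reaches γ⁻², which happens at about ½ log₂(1/γ) coins.

Part 2 can also be read as a rate of convergence. Once T exceeds a large enough multiple of γ⁻³, the best error that a label-blind booster can guarantee after T calls is exp(−Θ(√(γ³T))). Mansour and McAllester [MM02] obtained error exponentially small in the square root of the size of a branching program. It follows that no black-box booster that calls the weak learner once per node, on the examples reaching that node, can remove this square root.

The last question in [K88] concerns a more modest goal, raising one small advantage to a larger one. For deterministic filters the cost is again cubic.

**Theorem 4.** Let 0 < γ ≤ α ≤ 1/12. In the black-box model above, which allows a randomized output hypothesis, Θ((α/γ)³) calls on deterministic filters are necessary and sufficient to achieve error 1/2 − α. The same holds for label-blind filters.

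**Proof:** Apply Theorem 1 with k = 1 and n = ⌊α/θ⌋. Its left side is −ln(1−4α²) ≥ 4α². Also 2 ln cosh(θn) ≤ θ²n² ≤ α² and 2n+1 ≥ α/θ. Hence T ≥ 3α³/(4θ³).

For the upper bound, run the martingale booster of [LS05] with barriers at ±B, where B = ⌈4α/γ⌉. Note that γB ≤ 1/2. All scores start at 0, and there are B² rounds. In each round, for every integer j with |j| < B, call the weak learner on the points of score j, regardless of label, obtaining h_j. At the end of the round, add h_j(x) to the score of each such point x. This takes fewer than 2B³ calls.

Let g(s) = s − γs²/2. Suppose that the points of score j, with |j| < B, have positive D⁺-mass. The mean a of h_j on them is at least 2γ. So the mean of g on these points rises by

$$a(1-\gamma j)-\gamma/2\ \ge\ \gamma/2 .$$

Now draw a point from D⁺, and let s be its final score and ν its number of moves. Summing over the rounds gives E[g(s)] ≥ (γ/2)E[ν]. Every point has either |s| = B or ν = B². Therefore

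$$E[s]\ \ge\ \frac\gamma2\,E[s^2+\nu]\ \ge\ \frac{\gamma B^2}2 .$$

Predict +1 with probability (1 + s/B)/2. The accuracy on D⁺ is at least 1/2 + γB/4 ≥ 1/2 + α. The argument for D⁻ is symmetric. ♠

Two questions remain. First, our weak learner sees the filters and remembers its earlier answers. The theorems therefore do not cover a filter that hides a pseudo-random key from an efficient weak learner, in the spirit of Theorem 1 of [K88]. A key does not change the width of a label-blind filter. We ask whether the cubic bound for label-blind boosters can be forced by a single polynomial-time weak learner that sees only examples and keeps no memory between calls.

Second, deterministic filters do much better on learners with one-sided error. If such a learner always rejects a γ fraction of the negative distribution and no positive example, Kearns's filtering argument needs only O(L/γ) calls. It would be interesting to know how the cost grows from L/γ to L²/γ³ as the two error guarantees become balanced.
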